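# Dimension-Free Learning Rates and the Overfitting Horizon of Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the excess risk of stochastic gradient descent (SGD) and Nesterov's accelerated gradient (NAG) when the losses are smooth and only the population risk satisfies the Polyak–Łojasiewicz condition. The last iterate of either method attains the high-probability rate $\mathcal O(\log^2(1/\delta)/n^2+F^*\log(1/\delta)/n)$ after $T\asymp n$ steps, in every dimension. Earlier analyses of these algorithms needed $T\asymp n^2$ or $T\asymp n^4$. For large $n$ the rate persists up to $T=n^{1+c/\kappa}$, where $\kappa$ is the condition number. This horizon is sharp up to the constant $c$: in dimension $d\gtrsim n/\kappa^2$, SGD can lose the rate at $T=n^{1+C/\kappa}$.

## 1 Introduction

Many learning problems ask for a minimizer of a population risk
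$$F(w)=\mathbb E_{z\sim\rho}f(w;z),\qquad w\in\mathbb R^d .$$
The learner has an i.i.d. sample $S=(z_1,\dots,z_n)$ and runs $T$ steps of a stochastic method on the empirical risk $F_S=\frac1n\sum_i f(\cdot;z_i)$. Its output is judged by the excess risk $F(w_{T+1})-F^*$, where $F^*=\min F$.

Li, Tang and Liu [1] proved that SGD and NAG reach excess risk $\widetilde{\mathcal O}(1/n^2+F^*/n)$ when the losses are $\beta$-smooth and $F$ satisfies the Polyak–Łojasiewicz (PL) condition with parameter $\mu$. They require $n\gtrsim\kappa^2d$, where $\kappa=\beta/\mu$. Their averaged bounds take $T\asymp n^4$ steps. Their last-iterate bounds take $T\asymp n^2$ steps and also assume that $F_S$ is PL.

For the same algorithms, we remove both the dimension requirement and the empirical PL condition, and reduce the number of steps to $T\asymp n$. We then determine how long training may continue. For fixed large $\kappa$ and a unique minimizer, the worst case for SGD with $1/t$ stepsizes has two regimes.

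- If $n\ge C\kappa^2d$, the fast rate persists for any polynomial number of steps.
- If $n\le\kappa^2d/C$, it persists for $n^{1+\Theta(1/\kappa)}$ steps and no longer.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

**Algorithmic Stability.** Zhu, Li, Yi and Liu [2] obtain a dimension-free $\widetilde{\mathcal O}(1/n^2)$ rate for SGD with Lipschitz losses and $T\asymp n^2$. Their rate for $T\asymp n$ is $\widetilde{\mathcal O}(1/n)$. Nguyen-Cung and Nguyen [3] remove a logarithm from the underlying concentration inequality. They derive $\mathcal O(1/n^2)$ bounds for algorithms with $\mathcal O(1/n)$ gradient stability, and for empirical minimizers under empirical PL. Without empirical curvature, stability bounds for nonconvex SGD deteriorate with $T$ [4]. Lei [5] gives dimension-free gradient bounds for nonconvex SGD and asks how to treat $T>n$.

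**Uniform Convergence.** Xu and Zeevi [6] proved the localized gradient bound on which [1] rests. It is the source of the condition $n\gtrsim\kappa^2d$. Tong, Ikeda and Kawasumi [7] allow heavy-tailed noise and take $T\asymp n$. They assume both PL conditions and obtain the rate $d/n$, up to logarithmic and tail factors.

**Stochastic Approximation.** High-probability PL bounds are known for unbiased or Markovian gradient oracles [8, 9, 10]. They do not control the bias, relative to $\nabla F$, that comes from reusing a fixed sample.

**Overfitting.** Gradient methods can overfit in nonsmooth convex problems [11, 12, 13]. Our lower bound borrows from these works the idea of recording the sample in the iterate and decoding a bad direction from it. The use of exponentially many separated directions goes back to Feldman [14]. Our losses are smooth, and their population risk is PL.

## 3 Preliminaries

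Norms are Euclidean. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides only such constants. Fix $w_1$, set $m_1=0$, and draw indices $j_t$ independently and uniformly from $[n]$. NAG with momentum $\gamma\in[0,1)$ is
$$y_t=w_t+\gamma m_t,\quad g_t=\nabla f(y_t;z_{j_t}),\quad m_{t+1}=\gamma m_t-\eta_tg_t,\quad w_{t+1}=w_t+m_{t+1}.\tag{1}$$
SGD is the case $\gamma=0$. Write $\omega=1/(1-\gamma)$ and $\Delta=F(w_1)-F^*$.

**Assumption 1 (Smoothness).** Each $f(\cdot;z):\mathbb R^d\to[0,\infty)$ has a $\beta$-Lipschitz gradient.

**Assumption 2 (Population PL).** There are $\mu\in(0,\beta]$, a nonempty set $\mathcal W^*$ of global minimizers of $F$, and a set $\mathcal W$ that always contains the points $y_t$, such that
$$\frac\mu2\operatorname{dist}(w,\mathcal W^*)^2\le F(w)-F^*\le\frac1{2\mu}\|\nabla F(w)\|^2\qquad(w\in\mathcal W).$$

**Remark 1.** For $\mathcal W=\mathbb R^d$ and $\mathcal W^*=\arg\min F$, the left inequality follows from the right one [15]. The same implication is stated on $\mathcal W$ in [1, Lemma 3]. We allow unbounded $\mathcal W$ and non-isolated minimizers.

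**Assumption 3 (Noise at the Minimizers).** For every $u\in\mathcal W^*$, we have $\sup_z\|\nabla f(u;z)\|\le B$ and $\mathbb E_z\|\nabla f(u;z)\|^2\le\sigma^2$.

**Remark 2.** The hypotheses of [1] imply Assumption 3. They include either Lipschitz losses or the bound $\sqrt{\eta_t}\|\nabla f(w_t;z)\|\le G$ for all $t,z$, on a domain of radius $R$. In the second case, $t=1$ and smoothness give $B=G/\sqrt{\eta_1}+2\beta R$. A nonnegative smooth loss satisfies $\|\nabla f\|^2\le2\beta f$, so we may always take $\sigma^2\le2\beta F^*$.

## 4 Main Results

Fix $\delta\in(0,1)$ and let $L=\max\{20,\log(1/\delta)\}$. For an integer $t_0$, we use the stepsizes
$$\eta_t=\frac{4(1-\gamma)}{\mu(t+t_0)}.\tag{2}$$
For SGD this is the form used in [1, Theorem 2], with the population PL constant in place of the empirical one. Define
$$\Gamma=t_0^2\Delta+\frac{\kappa\omega B^2L^2}{\mu},\qquad \Psi_T=\frac{\kappa\omega\sigma^2L}{\mu T}+\frac{\Gamma}{T^2}.$$

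### 4.1 Dimension-Free Rates for SGD and NAG

**Theorem 1.** *Let Assumptions 1–3 hold. Run (1) with stepsizes (2) and $t_0\ge C\kappa^3\omega L$. In every dimension, each of the following holds with probability at least $1-\delta$ over the sample and the indices.*

*(a) If $T+t_0+1\le cn/\kappa^{3/2}$, then*
$$F(w_{T+1})-F^*\lesssim\Psi_T .$$

*(b) If $\log n\ge C\kappa^2\omega$, $t_0\le n^{1/20}$ and $T\le n^{1+1/(100\kappa)}$, then*
$$F(w_{T+1})-F^*\lesssim\Psi_T+\frac{\sigma^2L}{\mu n}+\frac{\kappa^3\Gamma}{n^2}.$$

**Remark 3.** Take the smallest allowed $t_0$. For $n\ge C\kappa^{9/2}\omega L$, part (a) with $T\asymp n/\kappa^{3/2}$ gives
$$F(w_{T+1})-F^*=\mathcal O\Big(\frac{L^2}{n^2}+\frac{F^*L}{n}\Big).$$
This is $\mathcal O(L^2/n^2)$ when $F^*=\mathcal O(1/n)$. The hidden constant is polynomial in $\kappa,\omega,\Delta,B^2/\mu$ and does not involve $d$.

Part (b) needs a much larger sample in terms of $\kappa$, but it permits polynomially many passes over the data. For $T\ge\kappa\omega n$, its variance term is $\sigma^2L/(\mu n)$ with an absolute constant. The sample mean already incurs this order of error for the loss $\frac\mu2(w-z)^2$.

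**Comparison with prior work.** The table lists guarantees of order $\widetilde{\mathcal O}(1/n^2)$ for $F^*=\mathcal O(1/n)$.

| Result | Method | Steps | Needs $n\gtrsim d$ | Further conditions include |
|---|---|---|---|---|
| [1, Thms 1, 4] | averaged SGD, NAG | $n^4$ | yes | gradient bounds along the path |
| [1, Thm 2] | SGD | $n^2$ | yes | the same, and empirical PL |
| [1, Thm 5] | NAG | $n^2$ | yes | Lipschitz losses, empirical PL |
| [2] | SGD | $n^2$ | no | Lipschitz losses |
| Theorem 1 | SGD, NAG | $n$ | no | gradient bound at minimizers |

Theorem 1 also replaces the factor $\log n\log^3(1/\delta)$ in [1, Theorem 2] by $\log^2(1/\delta)$. Unlike the offset in [1], our $t_0$ depends on $\delta$.

**Technical ingredients.** We view (1) as a biased method for minimizing $F$. Early in the run we reveal each example only when it is drawn, so only previously seen examples cause bias. This proves (a).

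For (b), we condition on the first $s\approx n/\log^2n$ steps and on the examples with unusually large gradients at time $s$. The influence of any other example is amplified by at most $(T/s)^{\mathcal O(\kappa)}$, a small power of $n$. Stability is then needed only for a remainder term, which can absorb this loss. Using the time before an example is first drawn is an idea of Hardt, Recht and Singer [4].

### 4.2 The Overfitting Horizon

Under the sample size condition of [1], there is no restriction on $T$, again without empirical PL.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\mathcal W^*=\{w^*\}$ and that $\|y_t-w^*\|\le R$ always holds for $t\le T$. If $n\ge C\kappa^2\big(d+L+\log\log_2(2nR+2)\big)$, then with probability at least $1-\delta$,*
$$F(w_{T+1})-F^*\lesssim\Psi_T+\frac{\sigma^2L}{\mu n}+\frac{B^2L^2/\mu+\mu}{n^2}+\frac{\Gamma}{nT}.$$
*The value $R=6(T+t_0+1)^{8\kappa}\big(B/\mu+\sqrt{\Delta/\mu}\big)$ is always admissible.*

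The next result shows that the horizon in Theorem 1 and the threshold in Theorem 2 have the right order.

**Theorem 3.** *Let $\kappa\ge C$, let $n$ be sufficiently large in terms of $\kappa$, and let $d\ge Cn/\kappa^2$ and $8\le t_0\le n$. For any prescribed $\mu,F^*>0$, there is a problem in $\mathbb R^d$ with the following properties.*

*It satisfies Assumptions 1–3 with $\mathcal W=\mathbb R^d$, a unique minimizer, $\beta=\kappa\mu$, $B^2=\sigma^2=2\mu F^*$ and $\Delta=F^*/2$. With probability at least $1/2$, SGD with stepsizes (2) satisfies*
$$F(w_{T+1})-F^*\ge\frac{cF^*}{\kappa}\min\Big\{1,\ \frac1n\Big(\frac Tn\Big)^{c\kappa\sqrt{\min\{d,n\}/n}}\Big\}\qquad\text{for all }T\ge n^{1+C/\kappa}.$$
*On the same event, the excess risk is at least $cF^*/\kappa$ for all $T\ge n^2$.*

**Theoretical insight.** Fix $\kappa$ and take $F^*=1/n$. On this problem, SGD has excess risk $\mathcal O(1/n^2)$ from $T=n$ to $T=n^{1+1/(100\kappa)}$. At $T=n^{1+C/\kappa}$ it is worse by a power of $n$, and at $T=n^2$ it is $\Omega(1/n)$. Under population PL alone, early stopping can therefore gain a factor of order $n$ as soon as $n$ falls a constant factor below $\kappa^2d$.

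## 5 Conclusion

Population curvature suffices for SGD and NAG to reach $\mathcal O(1/n^2)$-type rates in linearly many steps, whatever the dimension. In high dimension, the rate of SGD survives for $n^{1+\Theta(1/\kappa)}$ steps in the worst case. We have not optimized the dependence on $\kappa$ in the sample size conditions, and the condition in Theorem 1(b) is exponential. Our lower bound concerns SGD with the schedule (2). Other schedules and positive momentum remain open.

## Appendix A. Fundamental Tools

For a random vector $X$, write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

**Lemma 1.** *Let $p\ge4$. Let $X_k$ be finitely many martingale differences in $\mathbb R^d$ with predictable bounds $\|X_k\|\le h_k$. Put $v^2=\sum_k\mathbb E_{k-1}\|X_k\|^2$ and $h=\max_kh_k$. Then:*

1. $\big\|\max_j\|\sum_{k\le j}X_k\|\big\|_p\lesssim\sqrt p\|v\|_p+p\|h\|_p$.
2. $\big\|(\sum_k\|X_k\|^2)^{1/2}\big\|_p\lesssim\|v\|_p+\sqrt p\|h\|_p$.
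3. $\|\sum_kX_k\|_p^2\le p\sum_k\|X_k\|_p^2$. *This part does not need the bounds $h_k$.*

*Proof.* Part 1 is the Rosenthal–Burkholder inequality [16, Theorem 4.1].

For part 2, apply part 1 with exponent $p/2$ to $\|X_k\|^2-\mathbb E_{k-1}\|X_k\|^2$. These differences are bounded by $h_k^2$, and their conditional variances sum to at most $h^2v^2$. Hence
$$\Big\|\sum_k\|X_k\|^2\Big\|_{p/2}\lesssim\|v\|_p^2+\sqrt p\|h\|_p\|v\|_p+p\|h\|_p^2 .$$

Part 3 is proved in [17] for scalars. For vectors, apply it to $\langle Z,X_k\rangle$ with an independent standard Gaussian vector $Z$. ∎

The next lemma is the dyadic argument of Bousquet, Klochkov and Zhivotovskiy [18], in the form we need.

**Lemma 2.** *Let $z_1,\dots,z_m$ be i.i.d. Let $h(y;z)\in\mathbb R^d$ be $\ell$-Lipschitz in $y$, with $\mathbb E_zh(y;z)=0$ for all $y$ and $h(y_0;z)=0$ for all $z$. Let $Y$ be a function of $z_1,\dots,z_m$ that changes by at most $\varepsilon$ in $L_p$ when any one $z_k$ is replaced by an independent copy. Then, for $p\ge4$,*
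$$\Big\|\sum_ih(Y;z_i)\Big\|_p\lesssim\ell\sqrt{pm}\,\|Y-y_0\|_p+\ell pm\varepsilon\log(2m).$$

*Proof.* Halve $[m]$ recursively down to singletons, and let $Y_P=\mathbb E[Y\mid z_i,\ i\notin P]$.

Consider a block $P$ with parent $P'$. Averaging out the variables in $P'\setminus P$ one at a time, Lemma 1(3) gives $\|Y_P-Y_{P'}\|_p\le\varepsilon\sqrt{p|P'\setminus P|}$. Given the variables outside $P$, the vectors $h(Y_P;z_i)-h(Y_{P'};z_i)$, $i\in P$, are independent and centered. Their sum therefore has $L_p$ norm at most
$$\ell\sqrt{p|P|}\,\|Y_P-Y_{P'}\|_p\le\ell p\varepsilon|P'|/2 .$$
So each level of the tree contributes at most $\ell p\varepsilon m$.

Replacing $Y$ by $Y_{\{i\}}$ at the leaves costs $\ell m\varepsilon$ in total. At the root, $\|\sum_ih(\mathbb EY;z_i)\|_p\le\ell\sqrt{pm}\|\mathbb EY-y_0\|$. Summing these bounds proves the lemma. ∎

**Lemma 3** ([6]; see [1, Lemma 1 and the proof of Lemma 2]). *Let Assumption 1 hold, fix a minimizer $w^*$, and put $q=d+\log(4\log_2(2nR+2)/\delta)$. With probability at least $1-\delta$, every $w$ with $\|w-w^*\|\le R$ satisfies*
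$$\|\nabla F_S(w)-\nabla F(w)-\nabla F_S(w^*)\|\lesssim\beta\max\{\|w-w^*\|,1/n\}\big(\sqrt{q/n}+q/n\big).$$

## Appendix B. Proofs for SGD and NAG

### B.1 Descent with Biased Gradients

Dividing $f$ by $\mu$ and multiplying the stepsizes by $\mu$, we may assume $\mu=1$ and $\beta=\kappa$. Put $p=L$. Shift time by $t_0$, so that the run starts at $\tau=t_0+1$ and ends at $N=T+\tau$. Write
$$\alpha_t=4/t,\qquad \xi(y;z)=\nabla f(y;z)-\nabla F(y),\qquad\xi_t=\xi(y_t;z_{j_t}).$$
The map $\xi(\cdot;z)$ is $2\kappa$-Lipschitz.

We use the standard change of variables for momentum (see [19]): $r_t=\omega m_t$ and $x_t=w_t+\gamma r_t$. It gives
$$x_{t+1}=x_t-\alpha_tg_t,\qquad r_{t+1}=\gamma r_t-\alpha_tg_t,\qquad y_t=x_t-\gamma^2r_t .$$
Define $u_\tau=0$ and $u_{t+1}=(1-\alpha_t)u_t-\alpha_t\xi_t$. With $\phi=\sqrt{F-F^*}$, set
$$e_t=\big(\phi(x_t)^2+\kappa\|r_t\|^2+\|u_t\|^2\big)^{1/2},\qquad H_t=\max_{\tau\le k\le t}ke_k+\sum_{k=\tau}^te_k .$$
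Each $H_t$ is a bounded random variable, because $\|\nabla f(y;z)\|\le B+\kappa\operatorname{dist}(y,\mathcal W^*)$. Also,
$$\max_{k\le t}e_k\le H_t/\tau,\qquad\sum_{k\le t}e_k^2\le2H_t^2/\tau.\tag{3}$$

Since $\|\nabla F\|^2\le2\kappa\phi^2$, the function $\phi$ is $\sqrt{\kappa/2}$-Lipschitz. Thus $\phi(w_t)$ and $\phi(y_t)$ are at most $\sqrt{3/2}\,e_t$, and $\operatorname{dist}(y_t,\mathcal W^*)\le2e_t$. Assumption 3 now gives
$$\sup_z\|\xi(y_t;z)\|\le B+4\kappa e_t,\qquad(\mathbb E_z\|\xi(y_t;z)\|^2)^{1/2}\le\sigma+4\kappa e_t.\tag{4}$$

The sequence $x_t-u_t$ lies within $2e_t$ of $y_t$. Its increment is $-\alpha_t(\nabla F(y_t)-u_t)$, which has norm at most $12\sqrt\kappa\,e_t/t$. For $k\le t$ we obtain
$$\|y_t-y_k\|\le2e_t+2e_k+12\sqrt\kappa\sum_{l=k}^{t-1}e_l/l .$$
Consequently,
$$\|y_t-y_k\|\lesssim\sqrt\kappa\,H_t/k,\qquad\sum_{k=\tau}^t\|y_t-y_k\|\lesssim\sqrt\kappa\,H_t.\tag{5}$$

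Let $(\mathcal F_t)$ be any filtration to which $(x_t,r_t,u_t)$ is adapted. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$, $b_t=\mathbb E_t\xi_t$ and $v_t^2=\mathbb E_t\|\xi_t\|^2$. The next proof uses a Lipschitz potential, in the spirit of drift analysis [20].

**Lemma 4.** *Let $A_t,V_t\ge0$ be adapted and nondecreasing, with $\|b_t\|\le A_t+e_t/8$ and $v_t\le V_t+4\kappa e_t$. If $\tau\ge C\kappa^3\omega p$, then for every $N\ge\tau$,*
$$\|H_N\|_p\lesssim\tau\sqrt\Delta+\sqrt\kappa\,pB+N\|A_N\|_p+\sqrt{\kappa\omega pN}\,\|V_N\|_p .$$

*Proof.* **Step 1: One-step descent.** Drop the index $t$ and write $G=\nabla F(y)$. We have $\kappa\omega\alpha\le1/24$ and $\|\nabla F(x)-G\|\le\kappa\|r\|$. Young's inequality gives
$$\begin{aligned}
-\langle\nabla F(x),G+b\rangle&\le-\tfrac34\|G\|^2+3\|b\|^2+3\kappa^2\|r\|^2,\\
\|r_{t+1}\|^2&\le\gamma\|r\|^2+\omega\alpha^2\|g\|^2,\\
\mathbb E_t\|u_{t+1}\|^2&\le(1-\alpha)\|u\|^2+\alpha\|b\|^2+\alpha^2v^2 .
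\end{aligned}$$
Combine these with the smoothness of $F$ and $\mathbb E_t\|g\|^2\le2\|G\|^2+2v^2$:
$$\mathbb E_te_{t+1}^2\le\phi(x)^2-\tfrac58\alpha\|G\|^2+(\gamma+3\alpha\kappa)\kappa\|r\|^2+(1-\alpha)\|u\|^2+4\alpha\|b\|^2+4\kappa\omega\alpha^2v^2 .$$
The PL inequality at $y$ gives
$$\tfrac58\|G\|^2\ge\tfrac54\phi(y)^2\ge\phi(x)^2-\tfrac52\kappa\|r\|^2 .$$
Since $\gamma+3\alpha\kappa+\frac52\alpha\le1-\alpha$, it follows that
$$\mathbb E_te_{t+1}^2\le(1-\alpha)e_t^2+4\alpha\|b\|^2+4\kappa\omega\alpha^2v^2 .$$
Put $\theta_t=A_t+2\sqrt{\kappa\omega/t}\,V_t$. The hypotheses on $b_t$, $v_t$ and $\tau$ yield
$$\mathbb E_te_{t+1}^2\le(1-3/t)e_t^2+32\theta_t^2/t .$$

**Step 2: Taking square roots.** Let $U_t=(e_t^2+\theta_t^2)^{1/2}$ and $U_t^+=(e_{t+1}^2+\theta_t^2)^{1/2}$. Jensen's inequality and $\sqrt{U^2+a}\le U+a/(2U)$ give
$$\mathbb E_tU_t^+\le\Big(1-\frac3{2t}\Big)U_t+\frac{18\theta_t}t .$$
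This also holds when $U_t=0$. With $X_t=t(U_t^+-\mathbb E_tU_t^+)$, we get
$$tU_{t+1}\le(t-1)U_t-\tfrac12U_t+18\theta_t+t(\theta_{t+1}-\theta_t)_++X_t .$$
For $t<N$,
$$t(\theta_{t+1}-\theta_t)_+\le N(A_{t+1}-A_t)+2\sqrt{\kappa\omega N}(V_{t+1}-V_t).$$
Summing up to each time $k\le N$ and using $e_\tau=\sqrt\Delta$ gives
$$H_N\lesssim\tau\sqrt\Delta+NA_N+\sqrt{\kappa\omega N}\,V_N+\max_{k<N}\Big|\sum_{t\le k}X_t\Big| .\tag{6}$$

**Step 3: The martingale.** The quantity $U_t^+$ is the norm of $(\phi(x_{t+1}),\sqrt\kappa\,r_{t+1},u_{t+1},\theta_t)$. Given $\mathcal F_t$, the variable $tU_t^+$ is therefore an $8\sqrt\kappa$-Lipschitz function of $\xi_t$. Hence $\mathbb E_tX_t^2\le64\kappa v_t^2$, and $|X_t|\le16\sqrt\kappa(B+4\kappa e_t)$ by (4).

By Lemma 1(1) and (3), the last term of (6) has $L_p$ norm
$$\lesssim\sqrt{\kappa pN}\|V_N\|_p+\sqrt\kappa\,pB+\kappa^{3/2}\big(\sqrt{p/\tau}+p/\tau\big)\|H_N\|_p .$$
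The condition on $\tau$ lets us absorb the term containing $H_N$. ∎

### B.2 Proof of Theorem 1(a)

Define
$$K_t=\tau\sqrt\Delta+\sqrt{\kappa\omega}\,\big(pB+\sigma\sqrt{pt}\big),$$
so that $(K_N/N)^2\lesssim\Psi_T$.

**Step 1: Revealing examples as they are drawn.** Let $I_t=\{j_k:k<t\}$, and let $\mathcal F_t$ be generated by $(j_k,z_{j_k})_{k<t}$. Given $\mathcal F_t$, the examples outside $I_t$ are i.i.d. with law $\rho$. By (4),
$$b_t=\frac1n\sum_{i\in I_t}\xi(y_t;z_i),\qquad v_t^2\le(\sigma+4\kappa e_t)^2+\frac1n\sum_{i\in I_t}\|\xi(y_t;z_i)\|^2.\tag{7}$$
Thus Lemma 4 applies with
$$A_t=\max_{k\le t}\|b_k\|,\qquad V_t=\sigma+\max_{k\le t}\Big(\frac1n\sum_{i\in I_k}\|\xi(y_k;z_i)\|^2\Big)^{1/2}.\tag{8}$$

**Step 2: Comparison with first visits.** Let $\chi_k=\mathbf 1\{j_k\notin I_k\}$. If index $i$ is first drawn at time $k$, then $\|\xi(y_t;z_i)-\xi_k\|\le2\kappa\|y_t-y_k\|$. By (5),
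$$\begin{aligned}
nA_N&\lesssim\max_{t\le N}\Big\|\sum_{k<t}\chi_k\xi_k\Big\|+\kappa^{3/2}H_N,\\
\sqrt n\,(V_N-\sigma)&\lesssim\Big(\sum_{k<N}\chi_k\|\xi_k\|^2\Big)^{1/2}+\kappa^{3/2}H_N/\sqrt\tau .
\end{aligned}$$
The vectors $\chi_k\xi_k$ are martingale differences. Their norms and conditional second moments are bounded as in (4). For $N\le n$, Lemma 1(1), Lemma 1(2) and (3) give
$$\|A_N\|_p\lesssim\frac{\sigma\sqrt{pN}+pB+\kappa^{3/2}\|H_N\|_p}n,\qquad
\|V_N\|_p\lesssim\sigma+\frac{\sqrt pB+\kappa^{3/2}\tau^{-1/2}\|H_N\|_p}{\sqrt n}.$$

**Step 3: Closing the recursion.** Insert these bounds into Lemma 4. The coefficient of $\|H_N\|_p$ on the right is at most $C(\kappa^{3/2}N/n+\sqrt{\kappa N/n})$. This is below $1/2$ when $N\le cn/\kappa^{3/2}$. For every such $N$ we conclude that
$$\|H_N\|_p\lesssim K_N,\qquad\|A_N\|_p\lesssim\frac{\kappa^{3/2}K_N}n,\qquad\|V_N\|_p\lesssim\sigma+\frac{K_N}{\sqrt{\omega pn}}.\tag{9}$$
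Finally, $\phi(w_N)\le2H_N/N$. Markov's inequality for the $p$-th moment proves (a). ∎

### B.3 Proof of Theorem 1(b)

The hypotheses give $20\le p\le n^{1/20}$, $\kappa^2\omega\le c\log n$ and $N\le2n^{1+1/(100\kappa)}$. In particular, $n$ exceeds a large absolute constant. Fixed powers of $\kappa$, $\omega$ and $\log n$ can therefore be absorbed into small powers of $n$.

Let $s=\lfloor n/\log^2n\rfloor$, so that $\tau\le s\le cn/\kappa^{3/2}$. If $N\le s$, part (a) applies, so assume $N>s$.

Keep $\mathcal F_t$ and $I_t$ for $t\le s$. For $t>s$, let $\mathcal F_t$ be generated by $S$ and $(j_k)_{k<t}$, and put $I_t=[n]$. Then (7) still holds, and Lemma 4 applies with (8). Define
$$K=K_s,\qquad D=\max_{s\le t\le N}\|y_t-y_s\|,\qquad h(y;z)=\xi(y;z)-\xi(y_s;z),$$
$$\mathcal R=\max_{s<t\le N}\Big\|\frac1n\sum_{i=1}^nh(y_t;z_i)\Big\| .$$

**Step 1: Comparison with time $s$.** By (9), $\|e_s\|_p\lesssim K/s$. Given $\mathcal F_s$, the vectors $\xi(y_s;z_i)$ for $i\notin I_s$ are independent and centered. Lemma 1 and (4) give
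$$\Big\|\sum_{i\notin I_s}\xi(y_s;z_i)\Big\|_p\lesssim\sigma\sqrt{pn}+K,\qquad
\Big\|\Big(\frac1n\sum_{i\notin I_s}\|\xi(y_s;z_i)\|^2\Big)^{1/2}\Big\|_p\lesssim\sigma+\frac K{\sqrt{\omega pn}} .$$
Here we used $\kappa\sqrt{\omega pn}\le s$. Adding the contribution of $I_s$ from (9), we obtain
$$\|A_N\|_p\lesssim a+\|\mathcal R\|_p,\qquad\|V_N\|_p\lesssim\sigma+\frac K{\sqrt{\omega pn}}+\kappa\|D\|_p,\tag{10}$$
where $a=\sigma\sqrt{p/n}+\kappa^{3/2}K/n$. The next three steps prove
$$\|\mathcal R\|_p\lesssim a+\frac{\kappa s}n\|D\|_p.\tag{11}$$

**Step 2: Conditioning on exceptional examples.** Put
$$\lambda=2\sqrt{n/s}\,(\sigma+4\kappa e_s),\qquad\mathcal Z_0=\{z:\|\xi(y_s;z)\|\le\lambda\},\qquad O=I_s\cup\{i:z_i\notin\mathcal Z_0\}.$$
By (4) and Markov's inequality, $\rho(\mathcal Z_0^c)\le s/(4n)$.

Let $\mathcal G$ be generated by $\mathcal F_s$, all the indices $j_t$, the set $O$, and $(z_i)_{i\in O}$. Given $\mathcal G$, the remaining examples are i.i.d. with law $\rho_0=\rho(\cdot\mid\mathcal Z_0)$.

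Let $\Omega\in\mathcal G$ be the event that $|O|\le2s$ and no index is drawn more than $n^{0.1}$ times during $[s,N)$. Binomial tail bounds give
$$\mathbb P(\Omega^c\mid\mathcal F_s)\le(\mathrm e/4)^s+n\,(2\mathrm e\,n^{-0.09})^{n^{0.1}}\le\exp(-n^{0.1}).$$

**Step 3: The contribution of $\Omega^c$.** We have
$$\Lambda:=\prod_{t=s}^{N-1}(1+8\kappa/t)\le(2N/s)^{8\kappa}\le n^{0.08}(8\log^2n)^{8\kappa}\le n^{0.1}.$$
Let $q_t=\|x_t-x_s\|+\|r_t\|+\|r_s\|+2e_s+B/\kappa$. Then $\|y_t-y_s\|\le q_t$ and $\|g_t\|\le\kappa q_t$. Hence $q_{t+1}\le q_t+2\alpha_t\|g_t\|\le(1+8\kappa/t)q_t$, and we always have
$$D\le\Lambda(B+4e_s).\tag{12}$$
Since $\mathcal R\le2\kappa D$,
$$\|\mathbf 1_{\Omega^c}\mathcal R\|_p\le2\kappa n^{0.1}\exp(-n^{0.1}/p)\,\|B+4e_s\|_p\lesssim K/n .$$

**Step 4: Stability on $\Omega$.** Let $\bar h(y)=\mathbb E_{z\sim\rho_0}h(y;z)$. Since $h(y;\cdot)$ has mean zero under $\rho$ and norm at most $2\kappa\|y-y_s\|$, we have $\|\bar h(y)\|\le(\kappa s/n)\|y-y_s\|$. On $\Omega$, therefore,
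$$\mathcal R\le\frac{5\kappa s}nD+\max_{s<t\le N}\|Z_t\|,\qquad Z_t=\frac1n\sum_{i\notin O}\big(h(y_t;z_i)-\bar h(y_t)\big).$$

Condition on $\mathcal G$. Replace one $z_k$, $k\notin O$, by an independent draw from $\rho_0$, and mark the new run by primes. The two runs agree up to time $s$, because $k\notin I_s$.

At the original point $y_t$, the gradients of the old and new example differ by at most $2\lambda+4\kappa D$. So $\varepsilon_t=\|x_t-x_t'\|+\|r_t-r_t'\|$ satisfies
$$\varepsilon_{t+1}\le(1+8\kappa/t)\,\varepsilon_t+\frac8t\mathbf 1\{j_t=k\}(2\lambda+4\kappa D).$$
On $\Omega$ this gives $\|y_t-y_t'\|\le\varepsilon_t\lesssim n^{0.2}(\lambda+\kappa D)/s$.

Apply Lemma 2 conditionally on $\mathcal G$ to $h-\bar h$, which is $4\kappa$-Lipschitz and vanishes at $y_s$. Integrating the $p$-th power of the result gives
$$\|\mathbf 1_\Omega Z_t\|_p\lesssim\kappa\sqrt{p/n}\,\|D\|_p+\frac{\kappa p\,n^{0.2}\log n}s\big(\|\lambda\|_p+\kappa\|D\|_p\big).$$
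Taking the maximum over $t$ costs a factor $N^{1/p}\le n^{0.06}$. Thus
$$\Big\|\mathbf 1_\Omega\max_t\|Z_t\|\Big\|_p\lesssim n^{-0.4}\|D\|_p+n^{-0.6}(\sigma+K/s).$$
Together with Step 3, this proves (11).

**Step 5: Closing the recursion.** Cover $[s,N]$ by $\mathcal O(\log n)$ intervals with endpoints $s_k=\min\{2^ks,N\}$. By (5), $D\lesssim\sqrt\kappa\sum_kH_{s_{k+1}}/s_k$. Applying Lemma 4 at each endpoint gives
$$\|D\|_p\lesssim\sqrt\kappa\Big(\frac Ks+\|A_N\|_p\log n+\sqrt{\frac{\kappa\omega p}s}\,\|V_N\|_p\Big).$$
Insert the bound on $V_N$ from (10). Its first two terms contribute $\lesssim\sqrt\kappa K/s$. Its last term contributes $\kappa^2\sqrt{\omega p/s}\,\|D\|_p$, which is absorbed. Hence
$$\|D\|_p\lesssim\sqrt\kappa\,\big(K/s+\|A_N\|_p\log n\big).$$

Now (10) and (11) give $\|A_N\|_p\lesssim a+\kappa^{3/2}\|A_N\|_p/\log n$. Absorbing again, we get $\|A_N\|_p\lesssim a$, and then $\|D\|_p\lesssim\sqrt\kappa\,a\log^2n$. A final use of Lemma 4 and (10) yields
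$$\frac{\|H_N\|_p}N\lesssim\frac{K_N}N+a+\frac{\sqrt\kappa\,K}{\sqrt{Nn}}+\kappa^2\sqrt{\frac{\omega p}s}\,a\log^2n\lesssim\frac{K_N}N+a .$$
Here we used $\sqrt\kappa K/\sqrt{Nn}\le K/N+\kappa K/n$.

Since $\kappa^4\omega s\le n$, we have $a^2\lesssim\sigma^2p/n+\kappa^3\Gamma/n^2$. Markov's inequality proves (b). ∎

### B.4 Proof of Theorem 2

Let $\sigma_S^2=\frac1n\sum_i\|\nabla f(w^*;z_i)\|^2$. By Lemmas 1 and 3 and the condition on $n$, the following hold with probability at least $1-\delta/2$:
$$\|\nabla F_S(w^*)\|\lesssim\sigma\sqrt{p/n}+pB/n,\qquad\sigma_S\lesssim\sigma+B\sqrt{p/n},$$
$$\|\nabla F_S(w)-\nabla F(w)\|\le\|\nabla F_S(w^*)\|+\tfrac1{16}\max\{\|w-w^*\|,1/n\}\quad\text{whenever }\|w-w^*\|\le R .$$

Fix such a sample and use the filtration generated by the indices. Since $\|y_t-w^*\|\le2e_t$, Lemma 4 applies with $A_t=\|\nabla F_S(w^*)\|+1/n$ and $V_t=\sigma_S$. It gives
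$$\frac{\|H_N\|_p}N\lesssim\frac{K_N}N+\sigma\sqrt{\frac pn}+\frac{pB+1}n+\frac{\sqrt{\kappa\omega}\,pB}{\sqrt{Nn}} .$$
Markov's inequality proves the bound.

The derivation of (12) also applies with $s=\tau$, where $\Lambda\le N^{8\kappa}$. Together with $\|y_\tau-w^*\|\le2\sqrt\Delta$, it shows that the stated $R$ is admissible. ∎

## Appendix C. Proof of Theorem 3

It suffices to treat $\mu=1$ and $F^*=2$. The general case follows by replacing $f(w;z)$ with $\mu\lambda^2f(w/\lambda;z)$, where $\lambda^2=F^*/(2\mu)$.

We keep the shifted time, so the stepsize is $4/t$, the start is $\tau\in[9,n+1]$, and the end is $N=T+\tau$. All other symbols of Appendix B are released.

**Step 1: The construction.** Let $k=\lfloor\min\{d,n\}/4\rfloor$ and write $w=(x,y,\zeta)\in\mathbb R^k\times\mathbb R^{d-k-1}\times\mathbb R$. Let $z$ be uniform on the $2k$ signed coordinate vectors of $\mathbb R^k$. The run starts at $(0,0,1)$.

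Choose unit vectors $u_\theta\in\mathbb R^{d-k-1}$, for $\theta\in\{\pm1\}^k$, at pairwise distance at least $1/2$. They exist because a maximal $1/2$-separated subset of the unit ball of $\mathbb R^k$ has at least $2^k$ points, and it can be lifted to a hemisphere of $\mathbb R^{k+1}$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put $\Phi(r)=\int_0^r2v\psi(v)\,dv$, so that $0\le\Phi(r)\le\min\{r^2,1\}$ for $r\ge0$. With a large absolute integer $C_1$, set
$$t_1=C_1n,\qquad W_t=(t-1)(t-2)\cdots(t-8),\qquad a=\frac1{8\sqrt n},\qquad b=n^{-10}.$$
For $\nu\in W_{t_1}^{-1}\mathbb Z^k$, let $w_\nu=(\nu,0,W_\tau/W_{t_1})$. Take signs coordinatewise, with $\operatorname{sign}0=1$. Define
$$\begin{aligned}
M(y;z)&=\Phi(\sqrt\kappa\|y\|)\sum_\theta\langle\theta,z\rangle\,\psi\big(5\big\|y/\|y\|-u_\theta\big\|\big),\qquad M(0;z)=0,\\
P(x,y)&=a^2\big(1-\psi(\|x\|/a)\big)\,\Phi(\sqrt\kappa\|y\|/a),\\
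Q(w)&=b\sum_\nu\langle u_{\operatorname{sign}\nu},y\rangle\,\psi(\|w-w_\nu\|/b).
\end{aligned}$$
For a small absolute constant $\epsilon>0$, the loss is
$$f(w;z)=1+\|x-z\|^2+\|y\|^2+\zeta^2-\epsilon(M+P+Q).$$
The block $x$ records the sample, and $\zeta$ is a clock. At time $t_1$, the term $Q$ pushes $y$ in a direction determined by $x$. The term $P$ amplifies this push quickly, and $M$ continues the growth on the training sample.

**Step 2: Checking the assumptions.** In each of the two sums, at most one term is nonzero at any point. For $Q$, this holds because the lattice spacing is at least $t_1^{-8}>2b$.

The factor $\Phi(\sqrt\kappa\|y\|)$ and its first two derivatives in $y$ are bounded by $\kappa\|y\|^2$, $C\kappa\|y\|$ and $C\kappa$. The angular factor of $M$ has derivatives bounded by $C/\|y\|$ and $C/\|y\|^2$. Hence $\nabla M$ is $C\kappa$-Lipschitz. The product rule likewise gives $\|\nabla^2P\|\le C\kappa$ and $\|\nabla^2Q\|\le C$. Also $|M|,|P|,|Q|\le1$. So $f$ is nonnegative and $\kappa$-smooth for small $\epsilon$ and large $\kappa$.

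Since $\mathbb E_zM=0$, we have $F=2+\|w\|^2-\epsilon(P+Q)$. The function $Q$ vanishes near the origin, and $P$ vanishes for $\|x\|\le a/2$. Therefore
$$|P|+|Q|\le C\|w\|^2,\qquad\|\nabla_xP\|+\|\nabla Q\|\le C\|w\| .$$
Moreover, $\nabla_yP\ne0$ only where $\|y\|\le2\|x\|/\sqrt\kappa$. At such points we discard the $y$-component of $\nabla F$. In all cases,
$$\|\nabla F(w)\|\ge(2-4/\sqrt\kappa-C\epsilon)\|w\|\ge1.9\|w\|,\qquad\tfrac12\|w\|^2\le F(w)-2\le\tfrac32\|w\|^2 .$$
Thus Assumption 2 holds on $\mathbb R^d$ with $\mu=1$ and unique minimizer $0$. Finally, $B=\sigma=2$ and $\Delta=1$.

**Step 3: Recording the sample.** Let $\bar z=\frac1n\sum_iz_i$. Define $\bar x_\tau=0$ and $\bar x_{t+1}=(1-8/t)\bar x_t+(8/t)z_{j_t}$. Since $W_t=(1-8/t)W_{t+1}$,
$$W_t\bar x_t=\sum_{l=\tau}^{t-1}(W_{l+1}-W_l)z_{j_l}\in\mathbb Z^k .$$
We claim that, with probability at least $3/4$,
$$\|\bar z\|_{\ell_1}\ge\tfrac14\sqrt{k/n}\qquad\text{and}\qquad\sup_{t\ge t_1}\|\bar x_t-\bar z\|\le\frac1{16\sqrt n}.\tag{13}$$

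Each coordinate $X$ of $n\bar z$ has $\mathbb EX^2=n/k$ and $\mathbb EX^4\le4(n/k)^2$. Hölder's inequality gives $\mathbb E|X|\ge\frac12\sqrt{n/k}$, so $\mathbb E\|\bar z\|_{\ell_1}\ge\frac12\sqrt{k/n}$. The Efron–Stein inequality gives $\operatorname{Var}\|\bar z\|_{\ell_1}\le2/n$. Hence the first bound in (13) fails with probability at most $32/k\le1/8$.

For the second bound, write $\bar x_t-\bar z=(Y_t-W_\tau\bar z)/W_t$, where
$$Y_t=\sum_{l=\tau}^{t-1}(W_{l+1}-W_l)(z_{j_l}-\bar z)$$
is a martingale given $S$. The Hájek–Rényi–Chow inequality [21] states that
$$\mathbb P\Big(\sup_{t\ge t_1}\frac{\|Y_t\|}{W_t}>v\Big)\le\frac1{v^2}\Big(\frac{\mathbb E\|Y_{t_1}\|^2}{W_{t_1}^2}+\sum_{t\ge t_1}\frac{\mathbb E\|Y_{t+1}-Y_t\|^2}{W_{t+1}^2}\Big).$$
The increments $W_{l+1}-W_l=8W_{l+1}/l$ increase with $l$, so the right side is at most $C/(v^2t_1)$. Also $W_\tau/W_{t_1}\le2/C_1$ and $\mathbb E\|\bar z\|^2=1/n$. Take $v=1/(32\sqrt n)$ and $C_1$ large. Then the second bound fails with probability at most $1/8$, which proves the claim.

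Let $\theta=\operatorname{sign}\bar x_{t_1}$. On the event (13), we have $\|\bar z\|\ge1/(4\sqrt n)$, and hence
$$\|\bar x_t\|>a\quad(t\ge t_1),\qquad\langle\theta,\bar z\rangle\ge\|\bar z\|_{\ell_1}-2\|\bar x_{t_1}-\bar z\|_{\ell_1}\ge\tfrac18\sqrt{k/n}.\tag{14}$$

**Step 4: The trajectory.** Define $r_t=0$ for $t\le t_1$ and $r_{t_1+1}=4\epsilon b/t_1$, which is at least $n^{-12}$. For $t>t_1$, define
$$r_{t+1}=r_t\Big(1+\frac8t\Big[\epsilon\kappa\langle\theta,z_{j_t}\rangle\psi(\sqrt\kappa\,r_t)+\epsilon\kappa\,\psi(\sqrt\kappa\,r_t/a)-1\Big]\Big).\tag{15}$$
On the event (13), the SGD iterate equals $(\bar x_t,\ r_tu_\theta,\ W_\tau/W_t)$. This follows by induction from three observations.

- For $t\ne t_1$, the clock differs from $W_\tau/W_{t_1}$ by at least $t_1^{-9}>b$, so $\nabla Q=0$.
- While $y=0$, the gradients of $M$ and $P$ vanish. At time $t_1$ the iterate is $w_\nu$ with $\nu=\bar x_{t_1}$, and there $\nabla Q=(0,bu_\theta,0)$.
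- For $t>t_1$, (14) gives $\psi(\|x\|/a)=0$ near $\bar x_t$, so $\nabla_xP=0$. Near the ray through $u_\theta$, both $M$ and $P$ are radial in $y$. Differentiating them gives (15).

**Step 5: Growth.** The bracket in (15) has absolute value at most $\kappa$. Given $S$ and the indices up to time $t_1$, the martingale
$$\sum_{t>t_1}\frac{8\epsilon\kappa}t\,\psi(\sqrt\kappa\,r_t)\,\langle\theta,z_{j_t}-\bar z\rangle$$
has total variance at most $C\kappa^2/n$. By Doob's inequality, all its partial sums lie in $[-1/4,1/4]$ with probability at least $3/4$. We work on the intersection of this event with (13), which has probability at least $1/2$.

Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we get, for $t_1<t<t'$,
$$\log\frac{r_{t'}}{r_t}\ge-1+\sum_{l=t}^{t'-1}\frac{8h_l}l,\qquad h_l=\epsilon\kappa\langle\theta,\bar z\rangle\psi(\sqrt\kappa\,r_l)+\epsilon\kappa\,\psi(\sqrt\kappa\,r_l/a)-1 .$$
Suppose that $h_l\ge h\ge0$ whenever $r_l\le R$. Then
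$$r_{t'}\ge\tfrac16\min\{R,\ r_t(t'/t)^{8h}\}.\tag{16}$$
Indeed, this is immediate if $r_l\le R$ throughout $[t,t')$. Otherwise, let $l$ be the last time in this interval with $r_l>R$. Then $r_{l+1}\ge R/2$, and the remaining steps lose at most a factor $\mathrm e$.

Put $g=\epsilon\kappa\sqrt{k/n}/16$. The hypotheses on $d$ and $\kappa$ ensure $g\ge1$. By (14), the condition for (16) holds with each of the pairs
$$(R,h)=\Big(\frac a{2\sqrt\kappa},\ \epsilon\kappa\Big)\qquad\text{and}\qquad(R,h)=\Big(\frac1{2\sqrt\kappa},\ g\Big).$$

Let $T\ge n^{1+C/\kappa}$ and $t_2=\lceil\sqrt{nT}\rceil$. For large $n$, both $t_2/(t_1+1)$ and $N/t_2$ are at least $(T/n)^{1/4}$. If $C\ge6/\epsilon$, then $(T/n)^{2\epsilon\kappa}\ge n^{12}$. The first pair, applied on $[t_1+1,t_2]$, therefore gives $r_{t_2}\ge a/(12\sqrt\kappa)$. The second pair, applied on $[t_2,N]$, then gives
$$F(w_N)-F^*\ge\tfrac12r_N^2\gtrsim\frac1\kappa\min\Big\{1,\ \frac{(T/n)^{4g}}n\Big\}.$$
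Since $4g\ge(\epsilon/9)\kappa\sqrt{\min\{d,n\}/n}$, this is the stated bound. Since $g\ge1$, the minimum equals $1$ for all $T\ge n^2$. ∎
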